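# THE EXACT-RECOVERY THRESHOLD OF ROBUST OPTIMAL TRANSPORT: FROM TRANSPORT FLAGS TO A SHARP MONGE–AMPÈRE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust optimal transport (OT) flags an observation when the optimal plan moves it by a squared distance above a threshold $\lambda$. Existing exact-recovery guarantees concern a pointwise substitute for this rule, in which observations do not compete for target mass. We determine, with sharp constants, when the flags of the plan itself recover the outlier set. Let $n$ observations, a fraction $\epsilon$ of them separated outliers, be matched to $n$ clean points, where the clean law has a continuous positive density $p$ on a closed manifold of dimension $d\ge2$. For the hard-clipped cost (ROBOT), recovery succeeds above and fails below

$$\lambda_n^*=\Big(\frac{\log n}{n\,\omega_d\,I_d(\epsilon)\,\min p}\Big)^{2/d},$$

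where $\omega_d$ is the volume of the unit ball and $I_d$ is explicit. In particular, $I_2(\epsilon)=\epsilon$ and $I_3(\epsilon)=\sqrt\epsilon$, and $I_d$ stays bounded away from zero as $\epsilon\to0$ exactly when $d\ge5$. Below the threshold, $n^{1-(\lambda/\lambda_n^*)^{d/2}+o(1)}$ inliers are flagged. The results extend to supports with boundary and to a misspecified reference law. Every soft-compression cost also has a sharp threshold, which is strictly smaller than that of the hard clip. The constant $I_d$ comes from a sharp inequality between the height of a Kantorovich potential and a Hellinger distance involving its Monge–Ampère measure, whose extremals we identify.

## 1 INTRODUCTION

A bounded ground cost turns optimal transport into an outlier detector. ROBOT (Mukherjee et al., 2021) matches a contaminated sample to a clean one under a clipped cost and reports the observations that travel along clipped paths. PW-ROT (Anonymous, 2027) embeds the clip in a family of costs indexed by a power $r\ge1$, with $r=1$ the hard clip and $r>1$ a soft compression. We call the set read off the optimal plan the *transport flags*.

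Anonymous (2027) asked when robust-OT flags recover the outliers exactly, and answered the question for a rule that tests each observation against a fitted parametric model. Unless the target is a single atom, that rule does not use the optimal plan (their Definition D.3). This leaves the question open for the detector that transport itself produces: *at which thresholds does the optimal plan flag the outliers and nothing else?*

The difficulty is that each reference point can be used only once. An inlier with many close neighbors is still flagged if those neighbors are needed by other inliers, whose own alternatives are needed in turn. Exact recovery is therefore governed by the largest dual potential of a random assignment problem, a quantity that estimates of the average cost do not determine.

We find the asymptotics of this maximum. It is attained in a ball containing of order $\log n$ points, where inliers are too dense and reference points too sparse. The probability of such a ball is governed by a Monge–Ampère functional of the potential, and we minimize that functional exactly.

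**Contributions.**

1. **The sharp threshold (Section 4.1).** We give the exact-recovery threshold of ROBOT's transport flags, and the exponent of the number of false flags below it. No parametric model is assumed, the outliers may be adversarial, and only the intrinsic dimension enters.
2. **A sharp inequality for potentials (Section 4.2).** We compute the best constant in the inequality behind the threshold for every $d\ge2$. The extremal is unique up to translation and dilation.
3. **The role of $r$ (Section 4.3).** Each soft power has a sharp threshold. Its ratio to the hard-clip threshold lies in $[1/r,1)$ and is nonincreasing in $r$.
4. **A critical dimension (Section 5).** As $\epsilon\to0$, the threshold constant diverges polynomially for $d=2,3$ and logarithmically for $d=4$. It stays bounded for $d\ge5$.

**Organization.** Section 2 discusses earlier work and Section 3 defines the flags. Section 4 states the theorems, Section 5 evaluates the constant, and Section 6 lists limitations. The proofs are in Appendices A–C.

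## 2 RELATED WORK

**Robust OT and outlier detection.** The detector studied here is that of Mukherjee et al. (2021). The soft costs and the exact-recovery question are from Anonymous (2027), whose fixed-fraction guarantees assume either a Gaussian point-target setting or control of a parametric estimator. Nietert et al. (2022) recover a clean transport distance under separated supports, and Ma et al. (2026) prove concentration and consistency for the clipped cost. Clipped transport is equivalent to partial transport, whose potentials solve a Monge–Ampère obstacle problem (Caffarelli & McCann, 2010). We know of no earlier threshold for transport flags.

**Random matching.** The average matching cost is well studied, both for partial matchings (del Barrio & Matrán, 2013) and for complete ones (Goldman & Trevisan, 2021; Armegioiu et al., 2026). Dimension four is critical for the fluctuations of the complete cost (Feng & Mordant, 2026). Among extreme quantities, Leighton & Shor (1989) and Shor & Yukich (1991) found the order of the bottleneck matching length. The closest result in form is Penrose's (1999) strong law for the largest nearest-neighbor distance. There the obstruction is an empty ball, whereas ours is collective.

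**Sources of the method.** Describing extreme local configurations by a relative entropy goes back to the Erdős–Rényi law and its functional versions (Erdős & Rényi, 1970; Deheuvels & Mason, 1995). The integral $\int\sqrt{\det D^2\varphi}$ in our functional is the pseudo-Riemannian volume studied by Kim et al. (2010). Our inequality is of Alexandrov type (Figalli, 2017); Jin et al. (2026) give sharp estimates of this type in terms of total variation. The idea of removing two dimensions in its proof was suggested by the work of Brydges & Imbrie (2003) on branched polymers, although none of their results is used.

## 3 TRANSPORT FLAGS

Let $x_1,\dots,x_n\in\mathbb R^D$ be the data and $y_1,\dots,y_n\in\mathbb R^D$ a reference sample. With squared Euclidean cost, PW-ROT is ordinary OT for a cost $\rho_{\lambda,r}(|x-y|^2)$ (Anonymous, 2027, Theorem 3.1). We multiply that cost by $r$ and write it as a function of distance:

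$$h_\lambda(t)=\begin{cases}t^2,&t^2\le\lambda,\\ r\lambda-(r-1)\lambda\,(\lambda/t^2)^{1/(r-1)},&t^2>\lambda,\ r>1,\\ \lambda,&t^2>\lambda,\ r=1.\end{cases}$$

We set $h_0=0$. For $t^2>\lambda$, the derivative is $2t(\lambda/t^2)^{r/(r-1)}$ if $r>1$ and $0$ if $r=1$. This gives three properties.

- **(H1)** $h_\lambda$ is nondecreasing and $2\sqrt\lambda$-Lipschitz, is at most $t^2$, and tends to $r\lambda$ at infinity. It is nondecreasing in $r$, and $h_{s^2\lambda}(st)=s^2h_\lambda(t)$.
- **(H2)** For $\lambda'<\lambda$, the difference $h_\lambda-h_{\lambda'}$ is nonnegative, nondecreasing, and positive at $\sqrt\lambda$.
- **(H3)** The function $z\mapsto h_\lambda(|z|)-|z|^2$ is concave.

Let $\sigma$ be a permutation minimizing $\sum_ih_\lambda(|x_i-y_{\sigma(i)}|)$. The transport flags are

$$\hat{\mathcal O}=\{i:\ |x_i-y_{\sigma(i)}|^2>\lambda\}.$$

These are the observations whose path has PW-ROT weight below one. All results hold for every choice of optimal permutation.

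**Lemma 3.1 (Potentials).** *There are $2\sqrt\lambda$-Lipschitz functions $u,v:\mathbb R^D\to[0,r\lambda]$ with $\min_jv(y_j)=0$ and $u(x)-v(y)\le h_\lambda(|x-y|)$ for all $x,y$, with equality at each pair $(x_i,y_{\sigma(i)})$. Consequently,*

$$|x_i-y_{\sigma(i)}|\ge t\quad\Longrightarrow\quad u(x_i)\ge h_\lambda(t)\ \text{ and }\ v(y_{\sigma(i)})\le r\lambda-h_\lambda(t).\tag{1}$$

(Proof: Appendix C.1.) The value $v(y_j)$ is the price of a reference point, and $u(x_i)$ is the least total cost at which $x_i$ can obtain one. Under the hard clip, a flagged observation has $u(x_i)=\lambda$.

## 4 THEORETICAL ANALYSIS

**Setting.** Let $M\subset\mathbb R^D$ be a compact $C^1$ submanifold of dimension $d\ge2$, with possibly empty boundary $\partial M$. The case $d=D$ of a bounded domain is included. Let $p,q$ be continuous positive probability densities on $M$.

The indices split into inliers $\mathcal I$ and outliers $\mathcal O$, with $m=|\mathcal O|$ and $m/n\to\epsilon\in(0,1)$. The inliers are i.i.d. from $p$. The reference points are i.i.d. from $q$ and independent of the inliers. The outliers are arbitrary points at distance at least $\Delta_n$ from $M$, and they may depend on both samples. We make two assumptions throughout.

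- **(A1) Slack.** For every $z\in M$, $\ \epsilon_z:=1-(1-\epsilon)p(z)/q(z)>0$.
- **(A2) Separation.** If $r=1$, then $\lambda_n<\Delta_n^2$. If $r>1$, then $\lambda_n=o(\Delta_n^2)$.

When $q=p$, (A1) holds with $\epsilon_z=\epsilon$. In general it is a strict form of the domination $(1-\epsilon)P\le\nu_\theta$ in the trimmed criterion of Anonymous (2027). Some such condition is necessary: if $\epsilon_z<0$, inliers outnumber reference points near $z$, and a positive fraction of them is flagged whenever $\lambda_n\to0$.

Under (A2), every outlier is flagged for large $n$. Exact recovery then means that the number of flagged inliers, $N_n=|\hat{\mathcal O}\cap\mathcal I|$, is zero. We write $\ell_n=(\log n/n)^{1/d}$.

### 4.1 Exact recovery and the swamping exponent

For $t\in[0,1]$, let $T(t)$ be the power mean of order $d-2$ of $1$ and $t$, with weights $\epsilon$ and $1-\epsilon$:

$$T(t)=\big(\epsilon+(1-\epsilon)t^{d-2}\big)^{1/(d-2)}\quad(d\ge3),\qquad T(t)=t^{1-\epsilon}\quad(d=2).$$

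Define

$$U_d(\epsilon)=2\int_0^1\big(T(t)-t\big)\,dt\in(0,1),\qquad I_d(\epsilon)=\epsilon\,U_d(\epsilon)^{1-d/2}.\tag{2}$$

The interior rate, the boundary rate and the threshold are

$$c_0=\omega_d\min_{z\in M}q(z)I_d(\epsilon_z),\qquad c_1=\frac{\omega_d}2\min_{z\in\partial M}q(z)I_d(\epsilon_z),\qquad\lambda_n^*=\ell_n^2\,\max\Big\{\frac1{c_0},\frac{1-1/d}{c_1}\Big\}^{2/d}.\tag{3}$$

Terms containing $c_1$ are omitted when $\partial M=\emptyset$.

**Theorem 4.1 (Sharp threshold for the hard clip).** *Let $r=1$.*

*(a) Recovery. If $\liminf\lambda_n/\lambda_n^*>1$, then $\mathbb P(\hat{\mathcal O}=\mathcal O)\to1$.*

*(b) Failure. If $\limsup\lambda_n/\lambda_n^*<1$, then $\mathbb P(\hat{\mathcal O}=\mathcal O)\to0$.*

*(c) Swamping exponent. If $\lambda_n/\ell_n^2\to\Lambda\in[0,\infty)$, then in probability*

$$\frac{\log(1+N_n)}{\log n}\longrightarrow\max\{0,\chi(\Lambda)\},\qquad\chi(\Lambda)=\max\Big\{1-c_0\Lambda^{d/2},\ 1-\frac1d-c_1\Lambda^{d/2}\Big\}.$$

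**What Theorem 4.1 says.** (Proof: Appendix C.) Among the thresholds that the separation permits, those that give exact recovery form the interval $(\lambda_n^*,\Delta_n^2)$, up to a factor $1+o(1)$ at the lower end. The outliers may therefore approach the support at the rate $(\log n/n)^{1/d}$. The reference law need not be correct, since misspecification within (A1) changes only the constant.

The theorem can also be read as a statement about random matchings. Let $C_j$ be the least total squared length of $j$ disjoint inlier–reference pairs. The number of unflagged inliers minimizes $C_j-\lambda j$, and $C_j$ is convex in $j$ because it is the value of a minimum-cost flow. Parts (a) and (b) therefore give the marginal cost of the last pair:

$$\big(C_{n-m}-C_{n-m-1}\big)/\lambda_n^*\longrightarrow1\quad\text{in probability}.$$

For uniform points on a closed surface of area one, $\lambda_n^*\sim\log n/(\pi m)$.

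### 4.2 A sharp inequality for potentials

A *profile* is a bounded function $u:\mathbb R^d\to[0,\infty)$ such that $\varphi=(|x|^2-u)/2$ is convex and $\Omega=\{u>0\}$ has finite volume. Profiles arise as limits of the potentials of Lemma 3.1 at the scale $\ell_n$. Write $\kappa=1-\epsilon$, and let $J=\det D^2\varphi$ be the determinant of the almost-everywhere Hessian. Define

$$\mathcal H_\kappa(u)=(1+\kappa)|\Omega|-2\int_\Omega\sqrt{\kappa J}\,dx .$$

This is the squared Hellinger distance, on $\Omega$, between the Monge–Ampère measure of $\varphi$ and $\kappa\,dx$. Let

$$u_*(x)=2\int_{|x|}^1\big(T(t)-t\big)\,dt\quad(|x|\le1),\qquad u_*(x)=0\quad(|x|>1).$$

**Theorem 4.2 (Sharp inequality).** *For $d\ge2$, $\epsilon\in(0,1)$ and every profile $u$,*

$$\mathcal H_{1-\epsilon}(u)\ \ge\ \omega_d\,I_d(\epsilon)\,(\max u)^{d/2}.$$

*A nonzero profile attains equality if and only if $u(x)=R^2u_*\big((x-x_0)/R\big)$ for some $R>0$ and $x_0\in\mathbb R^d$.*

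**What Theorem 4.2 says.** (Proof: Appendix A.2.) Appendix B identifies $\mathcal H_\kappa(u)$ as the entropy cost of a local fluctuation that produces the potential $u$. The extremal therefore describes the most likely cause of a false flag. Inside a ball, rescaled to radius one, inliers at radius $t$ are sent outward to radius $T(t)$. They are denser than usual by the factor $T(t)/t$, and the reference points they reach are sparser by the same factor.

### 4.3 The role of $r$

Under a soft cost, an inlier is flagged when a long path saves more in price than it costs. With $u^c(y)=\sup_x\{u(x)-|x-y|^2\}$, define the *critical level* of a nonzero profile by

$$\Lambda_r(u)=\sup\big\{\Lambda\ge0:\ u(x)-u^c(y)>h_\Lambda(|x-y|)\text{ for some }x,y\big\}.$$

Set

$$I_{d,r}(\epsilon)=\inf_{u\ne0}\frac{\mathcal H_{1-\epsilon}(u)}{\omega_d\,\Lambda_r(u)^{d/2}}.$$

Let $I^{\rm even}_{d,r}$ be the same infimum over profiles that are symmetric in a hyperplane. For $r=1$, both constants equal $I_d$ (Appendix A.3).

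**Theorem 4.3 (Soft powers lower the threshold).** *Let $r>1$. All of Theorem 4.1 holds with $I_d$ replaced by $I_{d,r}$ in $c_0$ and by $I_{d,r}^{\rm even}$ in $c_1$. These constants are continuous in $\epsilon$ and nondecreasing in $r$, and*

$$I_d(\epsilon)<I_{d,r}(\epsilon)\le I^{\rm even}_{d,r}(\epsilon)\le r^{d/2}I_d(\epsilon).\tag{4}$$

*Hence the ratio of the soft threshold to the hard threshold is a constant in $[1/r,1)$, nonincreasing in $r$.*

**What Theorem 4.3 says.** (Proof: Appendices A.3 and C.) There is a range of thresholds in which the hard clip flags polynomially many inliers while the soft cost flags none. Anonymous (2027) observed a wider range of good thresholds for soft powers in experiments with the pointwise rule. Theorem 4.3 proves an effect of this kind for transport flags, at the lower end of the range. It requires the stronger separation in (A2).

## 5 THE CONSTANT IN EACH DIMENSION

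For $d\le4$, the integral in (2) is elementary.

| $d$ | $I_d(\epsilon)$ | $I_d(\epsilon)^{-2/d}$ as $\epsilon\to0$ | $I_d(0.1)^{-2/d}$ |
|---|---|---|---|
| 2 | $\epsilon$ | $\epsilon^{-1}$ | 10 |
| 3 | $\sqrt\epsilon$ | $\epsilon^{-1/3}$ | 2.15 |
| 4 | $\sqrt{1-\epsilon}\,/\operatorname{artanh}\sqrt{1-\epsilon}$ | $\sim\sqrt{\tfrac12\log(1/\epsilon)}$ | 1.38 |

**The critical dimension.** For $k=d-2\ge1$, the substitution $t=\epsilon^{1/k}s$ gives

$$I_d(\epsilon)^{-2/k}=2\int_0^{\epsilon^{-1/k}}\Big[\big(1+(1-\epsilon)s^k\big)^{1/k}-s\Big]ds .$$

So $I_d$ increases in $\epsilon$, with limit $1$ as $\epsilon\to1$. As $\epsilon\to0$, the right side increases to $2\int_0^\infty[(1+s^k)^{1/k}-s]\,ds$, which is finite exactly when $d\ge5$.

**Comparison with nearest neighbors.** Let $q=p$, let $M$ be a smooth domain or a smooth closed manifold, and let $R_n$ be the largest nearest-neighbor distance within the reference sample. Penrose (1999) proved that, almost surely,

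$$\frac{n\omega_dR_n^d}{\log n}\longrightarrow\max\Big\{\frac1{\min_Mp},\ \frac{2(1-1/d)}{\min_{\partial M}p}\Big\}.$$

Comparing with (3) gives $\lambda_n^*\sim I_d(\epsilon)^{-2/d}R_n^2$. The factor in the table is thus the exact price of competition for reference points. It grows as outliers become rarer, because each outlier leaves one reference point spare. The relation also calibrates $\lambda$ from the data, given $d$ and a lower bound on $\epsilon$.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** The results need a reference sample of the same size as the data, compact support, and a fixed $\epsilon>0$. In particular, the limits in Section 5 are taken after $n\to\infty$. For $r>1$ the constant is characterized and bounded, but we have no closed form. The theorems are first-order asymptotics, and we report no experiments on their accuracy at moderate $n$. They also do not show that transport is the best detector, since its threshold exceeds the nearest-neighbor scale.

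**Conclusion.** The flags of a robust transport plan undergo a sharp transition to exact recovery at the scale $(\log n/n)^{2/d}$. One inequality determines the location of the transition for the hard clip, the number of errors below it, and the strict advantage of soft compression.

## REFERENCES

Anonymous. Penalized-weight robust optimal transport: From hard clipping to soft compression. Under review at ICLR, 2027.

Victor Armegioiu, Michael Goldman, Francesco Grotto, and Dario Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. *arXiv:2609.08717*, 2026.

David C. Brydges and John Z. Imbrie. Branched polymers and dimensional reduction. *Annals of Mathematics*, 158:1019–1039, 2003.

Luis A. Caffarelli and Robert J. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Annals of Mathematics*, 171:673–730, 2010.

Paul Deheuvels and David M. Mason. Nonstandard local empirical processes indexed by sets. *Journal of Statistical Planning and Inference*, 45:91–112, 1995.

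Eustasio del Barrio and Carlos Matrán. The empirical cost of optimal incomplete transportation. *Annals of Probability*, 41:3140–3156, 2013.

Amir Dembo and Ofer Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

Paul Erdős and Alfréd Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23:103–111, 1970.

Shi Feng and Gilles Mordant. Fluctuations of the quadratic matching cost on the flat torus: Dimensions two, three and four. *arXiv:2609.26597*, 2026.

Alessio Figalli. *The Monge–Ampère Equation and Its Applications*. European Mathematical Society, 2017.

Michael Goldman and Dario Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. *Probability and Mathematical Physics*, 2:341–362, 2021.

Tianling Jin, Xushan Tu, and Jingang Xiong. Sharp global Alexandrov estimates and entire solutions of Monge–Ampère equations. Preprint, 2026.

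Young-Heon Kim, Robert J. McCann, and Micah Warren. Pseudo-Riemannian geometry calibrates optimal transportation. *Mathematical Research Letters*, 17:1183–1197, 2010.

Tom Leighton and Peter Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.

Yiming Ma, Hang Liu, Davide La Vecchia, and Matthieu Lerasle. Inference via robust optimal transportation: Theory and methods. *International Statistical Review*, 94:412–444, 2026.

Robert J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.

Debarghya Mukherjee, Aritra Guha, Justin Solomon, Yuekai Sun, and Mikhail Yurochkin. Outlier-robust optimal transport. In *ICML*, PMLR 139:7850–7860, 2021.

Sloan Nietert, Rachel Cummings, and Ziv Goldfeld. Outlier-robust optimal transport: Duality, structure, and statistical analysis. In *AISTATS*, PMLR 151:11691–11719, 2022.

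Mathew D. Penrose. A strong law for the largest nearest-neighbour link between random points. *Journal of the London Mathematical Society*, 60:951–960, 1999.

Peter W. Shor and Joseph E. Yukich. Minimax grid matching and empirical measures. *Annals of Probability*, 19:1338–1348, 1991.

## A PROFILES AND THE SHARP INEQUALITY

In this appendix and the next, $\epsilon\in(0,1)$ is arbitrary and $\kappa=1-\epsilon$.

### A.1 Notation and elementary facts

We use two standard results on convex functions (McCann, 1997, Section 4; Figalli, 2017, Chapter 2). Here $\varphi^*$ denotes the Legendre transform.

- **(M1)** The Monge–Ampère measure $\mu_\varphi(E)=|\partial\varphi(E)|$ is the image of Lebesgue measure under $\nabla\varphi^*$. Its absolutely continuous part has density $\det D^2\varphi$. It is vaguely continuous under locally uniform convergence of $\varphi$.
- **(M2)** If $\nabla\varphi$ pushes a finite measure $a\,dx$ forward to $b\,dy$, then $a=b(\nabla\varphi)\det D^2\varphi$ almost everywhere on $\{a>0\}$.

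Let $u\ge0$ be bounded with $\varphi=(|x|^2-u)/2$ convex, and let $\Omega=\{u>0\}$. The next three facts do not require $|\Omega|<\infty$.

- **(P1)** We have $y\in\partial\varphi(x)$ if and only if $u^c(y)=u(x)-|x-y|^2$. Every $y$ has such an $x$, and almost every $y$ has exactly one. Since $u^c\ge u\ge0$, such pairs satisfy $|x-y|^2\le u(x)$. Hence $|\nabla u|\le2\sqrt u$, so $\sqrt u$ is 1-Lipschitz.
- **(P2)** If $u(y)=0$, then (P1) gives $\partial\varphi(y)=\{y\}$ and $u^c(y)=0$. Hence $\{u^c>0\}=\Omega$, and $y\in\Omega\cap\partial\varphi(x)$ implies $x\in\Omega$. Moreover $\partial\varphi(\Omega)=\Omega$ up to a null set.
- **(P3)** On each level set of $u$, the Hessian $D^2\varphi$ is the identity almost everywhere.

Now let $u$ be a profile. By (P1), $\Omega$ contains the open ball of radius $\sqrt{u(x)}$ about each $x$. So $u$ and $u^c$ tend to zero at infinity, and $u$ attains its maximum.

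By (P2), $\mu_\varphi(\Omega)=|\Omega|$. Together with (M1) and Cauchy–Schwarz, this gives

$$\int_\Omega\sqrt J\le|\Omega|,\qquad\mathcal H_\kappa(u)\ge(1-\sqrt\kappa)^2|\Omega|.\tag{5}$$

It also identifies $\mathcal H_\kappa(u)$ as a squared Hellinger distance, whose dual form is

$$\mathcal H_\kappa(u)=\sup_{f\in C_c(\Omega)}\Big\{\int(1-e^{f})\,d\mu_\varphi+\kappa\int(1-e^{-f})\,dx\Big\}.$$

If $u_j\to u$ locally uniformly, each compact subset of $\Omega$ eventually lies in $\{u_j>0\}$. By (M1), $\mathcal H_\kappa$ is therefore lower semicontinuous under locally uniform convergence.

### A.2 Proof of Theorem 4.2

The dilation $u\mapsto R^2u(\cdot/R)$ multiplies both sides by $R^d$. We may thus assume $u(0)=\max u=U:=U_d(\epsilon)$.

Put $k=d-2$ and use cylindrical coordinates $x=(x',s\mathbf e_\theta)$, with $x'\in\mathbb R^k$, $s>0$ and $\mathbf e_\theta=(\cos\theta,\sin\theta)$. Let

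$$w(x')=u(x',0),\qquad w^c(y')=\sup_{x'\in\mathbb R^k}\{w(x')-|x'-y'|^2\}.$$

When $k=0$, integrals over $\mathbb R^k$ are evaluations and $w=w^c=U$. The slice of $\Omega$ at $x'$ contains a disc of area $\pi w(x')$, so $\int w<\infty$.

*Step 1 (splitting the determinant).* Let $\tau$ be the unit vector in the $\theta$ direction. Let $Q=\tau^\top D^2\varphi\,\tau$, and let $P$ be the determinant of the quadratic form $D^2\varphi$ restricted to $\tau^\perp$. Fischer's inequality for positive semidefinite matrices gives $J\le PQ$. Hence $2\sqrt{\kappa J}\le P+\kappa Q$, and

$$\mathcal H_\kappa(u)\ge\int_\Omega(1-P)+\kappa\int_\Omega(1-Q).\tag{6}$$

By (P3), $P=Q=1$ almost everywhere outside $\Omega$. Both integrands are at most $\mathbb 1_\Omega$, so Fubini's theorem applies to them.

*Step 2 (the angular term).* For fixed $(x',s)$, the function $f(\theta)=u(x',s\mathbf e_\theta)$ is periodic and semiconcave. The singular part of $f''$ is nonpositive, so its absolutely continuous part has nonnegative integral. For almost every $(x',s)$, that part equals $2s^2(1-Q)-s\,\partial_su$. Therefore

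$$\int_0^{2\pi}s(1-Q)\,d\theta\ge\frac12\int_0^{2\pi}\partial_su\,d\theta .$$

Integrating in $s$ and then in $x'$ gives

$$\int_\Omega(1-Q)\ge-\pi\int_{\mathbb R^k}w.\tag{7}$$

*Step 3 (the meridian term).* Fix $\theta$. Define a convex function on $\mathbb R^{k+1}$ by $\phi(x',s)=\varphi(x',s\mathbf e_\theta)$ for $s\ge0$, and $\phi=+\infty$ for $s<0$. Split $\{s>0\}$ into the set $\Omega_\theta$ where $u>0$ and the set $Z_\theta$ where $u=0$. For almost every $\theta$, we have $\int_{\Omega_\theta}s<\infty$, and $\det D^2\phi=P$ almost everywhere on $\{s>0\}$.

Let $g(y',t)=\partial_t\phi^*(y',t)\ge0$. By (P2), $\nabla\phi^*$ is the identity almost everywhere on $Z_\theta$, so $g=t$ there. By (M1),

$$\int_{\Omega_\theta}sP\le\int_{\Omega_\theta}s\,d\mu_\phi\le\int_{\mathbb R^{k+1}\setminus Z_\theta}g=\int_{\Omega_\theta}t+\int_{\mathbb R^{k+1}}(g-t_+).$$

The negative part of $g-t_+$ is at most $t\,\mathbb 1_{\Omega_\theta}$, so we may integrate first in $t$. The function $g-t_+$ is half the $t$-derivative of

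$$V(y',t)=2\phi^*(y',t)-|y'|^2-t_+^2 .$$

For $t\ge0$ we have $0\le V(y',t)\le u^c(y',t\mathbf e_\theta)$, so $V\to0$ as $t\to+\infty$. As $t\to-\infty$, the maximizers defining $\phi^*$ approach $\{s=0\}$, so $V\to w^c(y')$. Hence $\int_{\Omega_\theta}s(1-P)\ge\frac12\int w^c$, and integration in $\theta$ gives

$$\int_\Omega(1-P)\ge\pi\int_{\mathbb R^k}w^c.\tag{8}$$

Combining (6)–(8), we obtain a bound in two fewer dimensions:

$$\mathcal H_\kappa(u)\ \ge\ \pi\int_{\mathbb R^{d-2}}(w^c-\kappa w).\tag{9}$$

For $d=2$, the right side is $\pi\epsilon U$, which is the claimed bound.

*Step 4 (the reduced problem, $d\ge3$).* Let $B$ be the unit ball of $\mathbb R^k$. Define a coupling $\gamma_*$ of $\kappa\mathbb 1_B\,dx'+\epsilon\omega_k\delta_0$ with $\mathbb 1_B\,dy'$ as follows. Spread the atom uniformly over the ball of radius $T(0)=\epsilon^{1/k}$, and send each $x'\ne0$ to $T(|x'|)x'/|x'|$. The marginals are correct because $T(t)^k=\epsilon+\kappa t^k$. Let $C$ be the quadratic cost of $\gamma_*$.

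Integrate $w^c(y')\ge w(x')-|x'-y'|^2$ against the dilate of $\gamma_*$ to the ball $RB$, with masses multiplied by $R^k$. Outside $RB$, use $w^c-\kappa w\ge\epsilon w\ge0$. Since $w(0)=U$,

$$\int(w^c-\kappa w)\ge F(R):=\epsilon\omega_kUR^k-CR^{k+2}\qquad\text{for all }R>0.\tag{10}$$

For $w_*=u_*(\cdot,0)$ and $R=1$, this is an equality by (P1) and (P2). So $F$ is maximal at $R=1$. From $F'(1)=0$ we get $F(1)=\frac2d\epsilon\omega_kU$. As $\omega_d=2\pi\omega_k/d$, (9) gives

$$\mathcal H_\kappa(u)\ge\omega_d\,\epsilon U=\omega_dI_d(\epsilon)U^{d/2}.$$

*Step 5 (sharpness).* The function $u_*$ is a profile, because $T$ is nonnegative and increasing with $T(1)=1$. At radius $t<1$, its determinant is $J=T'(T/t)^{d-1}=\kappa T^2/t^2$. Hence

$$\mathcal H_\kappa(u_*)/\omega_d=1+\kappa-2d\kappa\int_0^1t^kT\,dt .$$

Integrating the identity $(tT^{k+1})'=\epsilon T+d\kappa t^kT$ gives $d\kappa\int_0^1t^kT=1-\epsilon(1+U)/2$. Therefore $\mathcal H_\kappa(u_*)=\omega_d\,\epsilon U$.

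*Step 6 (equality).* Suppose that $u$ attains equality and $d\ge3$. Equality in (10) at $R=1$ forces $w=0$ outside $B$ and $\nabla w=\nabla w_*$ almost everywhere in $B$. So $w=w_*$. The subspace $\mathbb R^k$ through the origin was arbitrary, and thus $u=u_*$.

If $d=2$, equality in (7) and (8) gives $\int(2-P-Q)=0$. So the absolutely continuous part of $\Delta u$ has integral zero. Since $u\in L^1$, testing $\Delta u$ against dilates of a cutoff function shows that its singular part also has mass zero. The singular part of $D^2u$ is negative semidefinite, so it vanishes and $u\in W^{2,1}_{\rm loc}$.

Equality in (6) gives $J=PQ$ and $P=\kappa Q$ almost everywhere on $\Omega$. The first identity and (P3) give $\partial_s(s^{-1}\partial_\theta u)=0$. Hence $u(s\mathbf e_\theta)-u(s\mathbf e_{\theta'})$ is proportional to $s$. It is also bounded, so $u$ is radial. The second identity then reads $\varphi''=\kappa\varphi'/s$. On each component of $\Omega$, $\varphi'$ is therefore a multiple of $s^\kappa$, and it equals $s$ at the boundary radii. An annulus is impossible because $\kappa<1$. So $\Omega$ is a disc, and $u=u_*$. ∎

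### A.3 The constants of Theorem 4.3

If $u(x)-u^c(y)>h_\Lambda(|x-y|)$, then $|x-y|^2>\Lambda$, and hence $u(x)>\Lambda$. Conversely, if $\max u>r\Lambda$, such a pair is obtained by sending $y$ to infinity. Thus

$$r^{-1}\max u\le\Lambda_r(u)\le\max u.\tag{11}$$

Since $u_*$ is even, Theorem 4.2 and (11) give (4) with weak inequalities. They also give $I_{d,1}=I_{d,1}^{\rm even}=I_d$. Monotonicity in $r$ follows from (H1). By (5), $\mathcal H_{\kappa'}(u)/\mathcal H_\kappa(u)\to1$ uniformly in $u\neq0$ as $\kappa'\to\kappa$, which gives continuity in $\epsilon$.

It remains to prove strictness. Suppose that $r>1$ and $I_{d,r}=I_d$. After dilation and translation, there are profiles $u_j$ and points $y_j$ with

$$u_j(0)-u_j^c(y_j)>h_1(|y_j|),\qquad\mathcal H_\kappa(u_j)\to\omega_dI_d .$$

Here $|y_j|>1$, and Theorem 4.2 gives $\limsup\max u_j\le1$. Since $h_1$ is strictly increasing and $h_1(1)=1$, it follows that $|y_j|\to1$, $u_j(0)\to1$ and $u_j(y_j)\le u_j^c(y_j)\to0$.

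By (P1), a subsequence converges locally uniformly. By (5) and Fatou's lemma, the limit $u$ is a profile. It satisfies $u(0)=\max u=1$ and vanishes at a unit vector. By lower semicontinuity, $\mathcal H_\kappa(u)\le\omega_dI_d$, so $u$ is the extremal of height one centered at the origin. That extremal is positive on the open ball of radius $U_d^{-1/2}>1$, a contradiction. ∎

## B THE ENTROPY COST OF A POTENTIAL

This appendix relates $\mathcal H_\kappa$ to transport between limiting densities. Put $K(a|c)=a\log(a/c)-a+c$. For Radon measures $\alpha=a\,dx$ and $\beta=b\,dy$ on $\mathbb R^d$, let

$$\mathcal E_\kappa(\alpha,\beta)=\int K(a|\kappa)+\int K(b|1).$$

Set $\mathcal E_\kappa=\infty$ if either measure is not absolutely continuous.

An *equilibrium* of $(\alpha,\beta)$ consists of bounded continuous functions $u,v\ge0$ and a measure $\gamma$ with marginals $\gamma_1\le\alpha$ and $\gamma_2\le\beta$, such that:

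- $u(x)-v(y)\le|x-y|^2$ everywhere, with equality $\gamma$-almost everywhere;
- $\beta-\gamma_2$ is concentrated on $\{v=0\}$;
- $\alpha-\gamma_1$ is concentrated on $\{u=\sup u\}$.

**Lemma B.1 (Entropy lower bound).** *Let $(u,v,\gamma)$ be an equilibrium with $\mathcal E_\kappa(\alpha,\beta)<\infty$, and put $\bar u(x)=\inf_y\{u^c(y)+|x-y|^2\}$. Then $\bar u$ is a profile with $\bar u\ge u$ and $\bar u^c\le v$, and $(\bar u,\bar u^c,\gamma)$ is an equilibrium. The set $\{\bar u>0\}$ has finite $\alpha$- and $\beta$-measure, and $\mathcal H_\kappa(\bar u)\le\mathcal E_\kappa(\alpha,\beta)$.*

*Interpretation.* A large potential requires a fluctuation of large entropy.

*Proof.* We have $u\le\bar u\le\bar u^c=u^c\le v$ and $\sup\bar u=\sup u$. So the three conditions persist, and $|x|^2-\bar u$ is convex. Let $\varphi,\Omega,J$ refer to $\bar u$.

*Finite volume.* For $\gamma$-almost every pair, $|x-y|\le L:=(\sup u)^{1/2}$, and $y\in\Omega$ implies $x\in\Omega$. Since $\gamma_2=\beta$ on $\Omega$,

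$$\int_\Omega e^{-\eta|y|}\,b\,dy\le e^{\eta L}\int_\Omega e^{-\eta|x|}\,a\,dx\qquad(\eta>0).$$

Choose $\kappa<\kappa_1<\kappa_2<1$ and $C$ such that $a\le\kappa_1+CK(a|\kappa)$ and $b\ge\kappa_2-CK(b|1)$ for all $a,b\ge0$. Then

$$(\kappa_2-e^{\eta L}\kappa_1)\int_\Omega e^{-\eta|x|}\,dx\le Ce^{\eta L}\mathcal E_\kappa(\alpha,\beta).$$

Letting $\eta\to0$ gives $|\Omega|<\infty$, and then $\beta(\Omega)\le\alpha(\Omega)<\infty$.

*Entropy.* Let $a'\le a$ be the density of $\gamma_1$. Both marginals of $\gamma$ are absolutely continuous. By (P1) and (P2), $\nabla\varphi$ therefore pushes $a'\mathbb 1_\Omega\,dx$ forward to $b\,\mathbb 1_\Omega\,dy$. By (M2),

$$\int_\Omega K(b|1)=|\Omega|+\int_\Omega\big[a'\log(a'/J)-a'\big].$$

With $g=\sqrt{\kappa J}$, rearranging the integrand gives

$$\int_\Omega K(a|\kappa)+\int_\Omega K(b|1)=\mathcal H_\kappa(\bar u)+\int_\Omega\Big[K(a|g)+K(a'|g)+(a-a')\log\frac g\kappa\Big].\tag{12}$$

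Where $a'<a$, the function $\bar u$ is maximal. There $J=1$ almost everywhere by (P3), so $g>\kappa$. Where $J=0$, it follows that $a=a'=0$ almost everywhere, and the bracket is read as zero. The bracket is thus nonnegative. ∎

**Lemma B.2 (Forcing a potential).** *Let $u_0\ne0$ be a profile whose convex function $\varphi_0$ is uniformly convex. There is a pair $(\alpha,\beta)$, even if $u_0$ is even, with $\mathcal E_\kappa(\alpha,\beta)=\mathcal H_\kappa(u_0)$ and the following property. If some equilibrium of $(\alpha,\beta)$ satisfies $\gamma_1=\alpha$ and $u(x)-v(y)\le h_\Lambda(|x-y|)$ for all $x,y$, then $\Lambda_r(u_0)\le\Lambda$.*

*Interpretation.* At entropy cost $\mathcal H_\kappa(u_0)$, one can force a flag at every level below $\Lambda_r(u_0)$.

*Proof.* Let $\Omega$ and $J$ refer to $u_0$. Set $a=\sqrt{\kappa J}$ on $\Omega$ and $a=\kappa$ elsewhere, so that $a>0$ almost everywhere. Define

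$$\alpha=a\,dx,\qquad\beta=(\nabla\varphi_0)_\#(a\mathbb 1_\Omega\,dx)+\mathbb 1_{\Omega^c}\,dy,\qquad\gamma_0=(\mathrm{id},\nabla\varphi_0)_\#\alpha .$$

The push-forward in $\beta$ is finite by (5). It is absolutely continuous because $\nabla\varphi_0^*$ is Lipschitz, and it is concentrated on $\Omega$ by (P2). So $(u_0,u_0^c,\gamma_0)$ is an equilibrium. The computation (12), with $a=a'=g$, gives $\mathcal E_\kappa(\alpha,\beta)=\mathcal H_\kappa(u_0)$.

Let $(u,v,\gamma)$ be as in the statement, and take $\bar u$ from Lemma B.1. Then

$$\int\bar u\,d\alpha-\int\bar u^c\,d\beta=\int|x-y|^2d\gamma\ \ge\ \int u_0\,d\alpha-\int u_0^c\,d\beta=\int|x-y|^2d\gamma_0\ \ge\ \int\bar u\,d\alpha-\int\bar u^c\,d\beta .$$

All terms are finite, so both inequalities are equalities. Hence $\gamma=\gamma_0$ and $\nabla\bar u=\nabla u_0$ almost everywhere. Both profiles vanish at infinity, so $\bar u=u_0$. Also $u=\bar u$ holds $\gamma_1$-almost everywhere, and hence everywhere.

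It follows that, for almost every $\xi$ and for $y=\nabla\varphi_0(\xi)$, we have $v(y)=u_0(\xi)-|\xi-y|^2$. Therefore

$$u_0(x)-u_0(\xi)\le h_\Lambda(|x-y|)-|\xi-y|^2\qquad\text{for all }x.$$

The right side is continuous, and it is concave in $y$ by (H3). Each subdifferential $\partial\varphi_0(\xi)$ is the convex hull of limits of gradients along any set of full measure. So the inequality holds for all $\xi$ and all $y\in\partial\varphi_0(\xi)$. By (P1), it says that $u_0(x)-u_0^c(y)\le h_\Lambda(|x-y|)$ for all $x,y$. ∎

**Remark B.3.** The infima $I_{d,r}$ and $I_{d,r}^{\rm even}$ do not change if we require uniform convexity. Indeed, replace $u$ by $(1-\eta)u$ for small $\eta>0$. This keeps $\Omega$ and any symmetry, makes $\varphi$ uniformly convex, and leaves a determinant of at least $(1-\eta)^dJ$. It also preserves any given strict inequality in the definition of $\Lambda_r$.

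## C PROOFS OF THE RECOVERY THEOREMS

We prove parts (a)–(c) for all $r\ge1$ at once, with $c_0$ and $c_1$ defined through $I_{d,r}$ and $I_{d,r}^{\rm even}$. Together with Appendix A.3, this proves Theorems 4.1 and 4.3.

### C.1 Potentials and a counting lemma

*Proof of Lemma 3.1.* Assignment duality gives numbers $u_i,v_j$ with $u_i-v_j\le h_\lambda(|x_i-y_j|)$, with equality along $\sigma$. Shift them so that $\min_jv_j=0$. Define

$$u(x)=\min_j\{v_j+h_\lambda(|x-y_j|)\},\qquad v(y)=\sup_x\{u(x)-h_\lambda(|x-y|)\}.$$

Then $u(x_i)=u_i$, $v(y_j)=v_j$ and $0\le u\le v\le r\lambda$. Both functions are $2\sqrt\lambda$-Lipschitz by (H1). The implication (1) follows from equality along $\sigma$. ∎

Put $\delta_n=r\lambda_n-h_{\lambda_n}(\Delta_n)$. Reassigning an outlier changes its cost by at most $\delta_n$, and $\delta_n=o(\lambda_n)$ by (A2).

Given $\lambda'>0$, define an *auxiliary problem*. It uses the hard clip at threshold $2r\lambda'$, with all outliers moved to a point at distance greater than $\sqrt{2r\lambda'}$ from $M$. Let $\sigma^0$ be an optimal permutation for it, with potentials $(u,v)$. Call an inlier $i$ *critical* if

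$$u(x_i)-v(y_j)>h_{\lambda'}(|x_i-y_j|)\quad\text{for some }j,$$

where $h_{\lambda'}$ has the original power $r$. This notion does not involve the actual outliers.

**Lemma C.1 (Critical inliers control the flags).** *Let $\vartheta\in(0,1)$ and $\eta=1-h_\vartheta(1)>0$. If $\lambda'\le\vartheta\lambda_n$ and $\delta_n\le\eta\lambda_n/2$, then $N_n$ is at most $1+6r/\eta$ times the number of critical inliers.*

*Proof.* Write $\lambda=\lambda_n$ and $c_{ij}=h_\lambda(|x_i-y_j|)$. Write $u_i=u(x_i)$ and $v_j=v(y_j)$ for the auxiliary potentials.

Join each inlier $i$ to the reference points $\sigma(i)$ and $\sigma^0(i)$. The components that contain inliers are cycles, including double edges, and paths with both ends at reference points. Fix a component with inlier set $\mathcal C$. Let $B$ be the number of its critical inliers, and $N$ the number of its flagged noncritical inliers.

If the component is a path, one end $j$ is assigned to an outlier by $\sigma^0$, so $v_j=0$ by (1). The other end is assigned to an outlier by $\sigma$. Modify $\sigma$ by using $\sigma^0$ on $\mathcal C$ and moving that outlier to $j$. For a cycle, no outlier needs to move. In both cases,

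$$\sum_{\mathcal C}c_{i\sigma(i)}\le\sum_{\mathcal C}c_{i\sigma^0(i)}+\delta_n,\qquad\sum_{\mathcal C}v_{\sigma(i)}\le\sum_{\mathcal C}v_{\sigma^0(i)},$$

where the first inequality is the optimality of $\sigma$.

Some reference point has price zero, so a noncritical inlier has $u_i\le r\lambda'$. Its auxiliary edge is therefore not clipped, and $c_{i\sigma^0(i)}\le u_i-v_{\sigma^0(i)}$. For a critical inlier, the same bound holds with $r\lambda$ added. With $s_i=c_{i\sigma(i)}-u_i+v_{\sigma(i)}$, we conclude that

$$\sum_{\mathcal C}s_i\le\delta_n+r\lambda B.$$

For a noncritical inlier, $s_i\ge(h_\lambda-h_{\lambda'})(|x_i-y_{\sigma(i)}|)$. By (H2), this is nonnegative, and it is at least $\eta\lambda$ if $i$ is flagged. For a critical inlier, $s_i\ge-2r\lambda$. Hence $\eta\lambda N\le\delta_n+3r\lambda B$. Since $N$ is an integer and $\delta_n\le\eta\lambda/2$, this gives $N\le6rB/\eta$. Summing over the components completes the proof. ∎

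### C.2 Local limits

The *local configuration* at $z\in M$ is the following pair of measures on $\mathbb R^D$:

$$\alpha_{n,z}=\frac1{q(z)\log n}\sum_{i\in\mathcal I}\delta_{(x_i-z)/\ell_n},\qquad\beta_{n,z}=\frac1{q(z)\log n}\sum_{j=1}^n\delta_{(y_j-z)/\ell_n}.$$

We use the vague topology on Radon measures, which is metrizable.

Call a sequence $z_n\in M$ *regular* if $z_n\to z$ and $\operatorname{dist}(z_n,\partial M)/\ell_n$ converges in $[0,\infty]$. Every sequence has a regular subsequence. Along a regular sequence, $(M-z_n)/\ell_n$ converges locally to a set $\mathbb T$, and its surface measure converges to Lebesgue measure on $\mathbb T$. If the distance ratio tends to infinity, $\mathbb T$ is the tangent space at $z$. Otherwise $z\in\partial M$, and $\mathbb T$ is a closed half-space of the tangent space.

Put $\kappa=1-\epsilon_z$. For $f,g\in C_c(\mathbb R^D)$, independence gives

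$$\frac1{q(z_n)\log n}\log\mathbb E\exp\Big\{q(z_n)\log n\Big(\int f\,d\alpha_{n,z_n}+\int g\,d\beta_{n,z_n}\Big)\Big\}\longrightarrow\kappa\int_{\mathbb T}(e^f-1)+\int_{\mathbb T}(e^g-1).$$

The limit is finite and smooth on every finite-dimensional space of test functions. The Gärtner–Ellis and Dawson–Gärtner theorems therefore apply (Dembo & Zeitouni, 1998, Sections 2.3 and 4.6). They show that the local configurations satisfy a large deviation principle with speed $\log n$ and good rate function $q(z)\mathcal E_\kappa^{\mathbb T}$. Here $\mathcal E^{\mathbb T}_\kappa$ is the entropy of Appendix B with $\mathbb R^d$ replaced by $\mathbb T$. The same principle holds when the two sample sizes are independent Poisson variables with means $n-m$ and $n$.

**Lemma C.2 (Limits are equilibria).** *Take deterministic samples and a regular sequence $z_n$, along any subsequence of $n$. Suppose that $\lambda_n/\ell_n^2\to\Lambda<\infty$, that $\delta_n=o(\ell_n^2)$, and that the local configurations converge to $(\alpha,\beta)$. Assume one of the following:*

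*(i) $r=1$;*

*(ii) no flagged inlier lies within $L_n\ell_n$ of $z_n$, where $L_n\to\infty$.*

*Then, along a further subsequence, the potentials $\ell_n^{-2}u(z_n+\ell_n\,\cdot)$ and $\ell_n^{-2}v(z_n+\ell_n\,\cdot)$ converge locally uniformly. Their limits $u,v$ belong to an equilibrium $(u,v,\gamma)$ of $(\alpha,\beta)$ on $\mathbb T$, and $u(x)-v(y)\le h_\Lambda(|x-y|)$. In case (ii), $\gamma_1=\alpha$.*

*Proof.* The rescaled potentials are uniformly bounded and uniformly Lipschitz, so a subsequence converges. The inequality passes to the limit.

Let $\gamma_n$ put mass $1/(q(z_n)\log n)$ on the rescaled pair $(x_i,y_{\sigma(i)})$ of each unflagged inlier. These pairs have uniformly bounded length. So a subsequence converges vaguely to some $\gamma$, whose marginals are the limits of the marginals. On the support of $\gamma$, $u(x)-v(y)=|x-y|^2$.

Each remaining reference point is assigned to an outlier or to a flagged inlier. By (1), its price is at most $\delta_n$ in the first situation. In the second, the price is zero under (i). Under (ii), it is at most $r\lambda_n-h_{\lambda_n}(L_n\ell_n/2)=o(\ell_n^2)$, uniformly on bounded rescaled sets. Hence $\beta-\gamma_2$ is concentrated on $\{v=0\}$.

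Under (i), flagged inliers have potential $\lambda_n$, so $\alpha-\gamma_1$ is concentrated on $\{u=\Lambda\}$, where $u$ is maximal. Under (ii), they leave every bounded rescaled set, so $\gamma_1=\alpha$. ∎

**Reflection.** If $\mathbb T$ is a half-space, extend $u,v$ evenly across its boundary and add to $\alpha,\beta,\gamma$ their mirror images. Folding onto a half-space is 1-Lipschitz, so the inequalities for $u(x)-v(y)$ persist. The result is an even equilibrium on $\mathbb R^d$ with entropy $2\mathcal E^{\mathbb T}_\kappa$.

### C.3 Upper bound on the number of flags

Fix $\Lambda'>0$ and take $\lambda'=\Lambda'\ell_n^2$. Let $F_n(z)$ be the closure of the set of local configurations at $z$ that arise from samples with a critical inlier in $B(z,\ell_n)$.

Let $z_n\to z$ be regular, and let $(\alpha,\beta)$ be a subsequential limit of elements of $F_n(z_n)$ with finite entropy. Apply Lemma C.2(i) to the auxiliary problem, reflect if necessary, and take $\bar u$ from Lemma B.1. We claim that $\Lambda_r(\bar u)\ge\Lambda'$.

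Along a subsequence, the rescaled critical inlier converges to some $x\in\mathbb T$. The reference point that makes it critical is at rescaled distance greater than $\sqrt{\Lambda'}$, since $u(x_i)-v(y_j)\le|x_i-y_j|^2$. Along a further subsequence, there are two cases.

- The reference point converges to some $y$. Then $\bar u(x)-\bar u^c(y)\ge h_{\Lambda'}(|x-y|)$. By (H2), this exceeds $h_{\Lambda''}(|x-y|)$ for every $\Lambda''<\Lambda'$.
- The reference point escapes to infinity. Then $\bar u(x)\ge r\Lambda'$, and (11) applies.

This proves the claim. By Lemma B.1, $q(z)\mathcal E^{\mathbb T}_\kappa(\alpha,\beta)\ge c\,\Lambda'^{d/2}$, where $c=c_0$ for a full tangent space and $c=c_1$ for a half-space.

Apply the large deviation upper bound to the closure of $\bigcup_{n\ge n_0}F_n(z_n)$, and let $n_0\to\infty$. For a good rate function, the infima over decreasing closed sets converge to the infimum over their intersection. Hence

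$$\mathbb P\big((\alpha_{n,z_n},\beta_{n,z_n})\in F_n(z_n)\big)\le n^{-c\Lambda'^{d/2}+o(1)}.$$

Every sequence has a regular subsequence. So this bound holds uniformly with $c=c_0$ at distance at least $\ell_n\log n$ from $\partial M$, and uniformly with $c=\min(c_0,c_1)$ elsewhere.

Cover $M$ by $O(\ell_n^{-d})$ balls of radius $\ell_n$ centered on $M$, with at most $n^{1-1/d+o(1)}$ centers in that boundary layer. The expected number of centers $z$ whose local configuration lies in $F_n(z)$ is at most $n^{\chi(\Lambda')+o(1)}$. With probability tending to one, no ball contains more than $\log^2n$ inliers.

Now let $\Lambda'<\liminf\lambda_n/\ell_n^2$, so that Lemma C.1 applies for large $n$ with a fixed $\vartheta$. By Markov's inequality, for every $\zeta>0$,

$$\mathbb P\big(N_n\le n^{\chi(\Lambda')+\zeta}\big)\to1.$$

Under the hypothesis of (a), we can choose $\Lambda'$ with $\chi(\Lambda')<0$, and then $N_n=0$ with probability tending to one. Letting $\Lambda'\uparrow\Lambda$ gives the upper bound in (c) for $\Lambda>0$. For $\Lambda=0$, that bound is trivial. ∎

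### C.4 Lower bound on the number of flags

Let $\lambda_n/\ell_n^2\to\Lambda$ with $\chi(\Lambda)>0$, and fix $0<\zeta<\chi(\Lambda)/3$. Suppose first that $\chi(\Lambda)=1-c_0\Lambda^{d/2}$.

By continuity, Remark B.3 and dilation, there are a point $z\in M\setminus\partial M$ and a profile $u_0$ as in Lemma B.2 such that

$$\Lambda_r(u_0)>\Lambda,\qquad q(z)\,\mathcal H_{1-\epsilon_z}(u_0)<c_0\Lambda^{d/2}+\zeta .$$

Let $(\alpha,\beta)$ be the pair given by that lemma, placed on the tangent space at $z$.

*Step 1 (a local pattern forces a flag).* Let $(\mathcal N_L)_{L\ge1}$ be a decreasing base of open neighborhoods of $(\alpha,\beta)$, each defined by finitely many test functions. We claim that there is an $L$ with the following property for all large $n$ and all $z'\in M\cap B(z,1/\log n)$. If the local configuration at $z'$ lies in $\mathcal N_L$, then some inlier within $L\ell_n$ of $z'$ is flagged, whatever the rest of the data and the optimal permutation.

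If this failed, a diagonal sequence of counterexamples would satisfy Lemma C.2(ii) with limit $(\alpha,\beta)$. Lemma B.2 would then give $\Lambda_r(u_0)\le\Lambda$, a contradiction.

*Step 2 (the pattern occurs often).* Choose $L'>L$ such that the test functions defining $\mathcal N_L$ are supported in $B(0,L')$. Choose $n^{1-o(1)}$ points $z'\in M\cap B(z,1/\log n)$ for which the balls $B(z',L'\ell_n)$ are disjoint.

With Poisson sample sizes, the events $\{(\alpha_{n,z'},\beta_{n,z'})\in\mathcal N_L\}$ are independent. Every sequence of such centers is regular, with the same limit. By the large deviation lower bound, each event therefore has probability at least $n^{-c_0\Lambda^{d/2}-\zeta}$ for large $n$. By Chernoff's bound, at least $n^{\chi(\Lambda)-2\zeta}$ of them occur, except with probability at most $\exp(-n^{\zeta})$.

The Poisson sample sizes equal $n-m$ and $n$ with probability of order $1/n$. Conditioning on this event shows that the same count holds for the original samples with probability tending to one. By Step 1,

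$$\mathbb P\big(N_n\ge n^{\chi(\Lambda)-2\zeta}\big)\to1.$$

*Step 3 (the boundary).* Suppose instead that $\chi(\Lambda)=1-1/d-c_1\Lambda^{d/2}$. Choose $z\in\partial M$ and an even profile $u_0$ as in Lemma B.2 with

$$\Lambda_r(u_0)>\Lambda,\qquad\tfrac12\,q(z)\,\mathcal H_{1-\epsilon_z}(u_0)<c_1\Lambda^{d/2}+\zeta.$$

Align its hyperplane of symmetry with the boundary of the tangent half-space, and restrict $(\alpha,\beta)$ to that half-space. This halves the entropy. Take the centers $z'$ on $\partial M$, where $n^{1-1/d-o(1)}$ disjoint balls are available. Steps 1 and 2 apply as before, with reflection preceding the use of Lemma B.2.

Since $\zeta$ was arbitrary, this completes the proof of (c). Finally, under the hypothesis of (b), every subsequence has a further subsequence along which $\lambda_n/\ell_n^2\to\Lambda$ with $\chi(\Lambda)>0$. The lower bound applies along it and gives $\mathbb P(N_n=0)\to0$, which proves (b). ∎
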